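\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\renewenvironment{proof}{\par\noindent{\bf Proof:}}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\epsilon}{\varepsilon}

\title{When is the penalized maximum likelihood estimator for a Hawkes process a spline?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The filter of a linear Hawkes process can be estimated by maximizing the likelihood, with a roughness penalty of order $m$, over the functions that give a non-negative intensity. The estimator is known to be a spline when the constraint is inactive. We ask whether it remains a spline, with additional knots, when the constraint is active. With $n$ observed events this is always so if $n=1$ or $(m,n)=(1,2)$. In every other case it fails with positive probability for small penalty parameters. For $m=1$ three events can make the knots fill an interval, because the Lagrange multiplier solves a difference equation over an irrational rotation. For the non-linear Hawkes process with a rectified intensity, in contrast, every minimizer is a spline with $O(mn^4)$ knots.
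\end{abstract}

\section{Introduction}

The purpose of this paper is to determine when penalized likelihood estimation of a Hawkes filter has a piecewise polynomial solution. The issue is what happens where the fitted intensity reaches zero. This matters for filters with negative values, which are used to model inhibition and refractory periods of neurons, \cite{BS}.

Hansen, \cite{Hansen}, introduced penalized maximum likelihood estimation of such filters in a Sobolev space. For the linear Hawkes process his Theorem 3.3 places the estimator in an explicit finite dimensional space of splines. The parameter set consists of the filters that give a non-negative intensity along the observed path. The proof uses an orthogonal projection, which need not preserve this set. The conclusion is correct for interior minimizers, where it also follows from his gradient formula, but it can fail on the boundary. One would expect to repair it by adding a few knots at the ends of the intervals where the intensity vanishes. We ask if such a repair is possible.

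Spline representations for penalized likelihood estimators of non-negative functions go back to de Montricher, Tapia and Thompson, \cite{MTT}, who treated densities. For Hawkes processes the later work we know of changes the criterion. The likelihood is discretized in \cite{Hansen2}. Bonnet and Sangnier, \cite{BS}, obtain representer theorems for least squares with a discretized constraint, and for approximations of the rectified likelihood. Kim and Iwata, \cite{KI}, obtain an exact representation for least squares without the constraint.

Two phenomena known from other fields are relevant. Robbins, \cite{Robbins}, found that an optimal trajectory can touch a third order state constraint infinitely often. In our setting this kind of obstruction appears already for the second order penalty, because two events couple two constraints. Secondly, solutions of linear differential-difference equations with incommensurable shifts can lose smoothness on a dense set, see Skubachevskii, \cite{Sku92}, \cite{Sku97}. There the equation and its domain are prescribed. Here the domain is a free contact set, the solution must be positive, and the effect must persist on a set of data of positive measure.

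We show three main results. The first lists the orders and sample sizes for which the estimator in the linear model is always a spline. The second shows that with the first order penalty and three or more events there is, with positive probability, an interval on which the estimator is nowhere a polynomial. The third shows that the exact estimator in the rectified model is always a spline. So the rectified model has a finite representation, with free knots, and the linear model in general has none.

\section{Setup}

We observe $n\geq1$ events $\tau_1<\dots<\tau_n$ in $(0,t)$ and put $\sigma_j=\tau_j-\tau_1$ and $T=t-\tau_1$. By the \emph{data} we mean the point $(\sigma_2,\dots,\sigma_n,T)$ in the simplex $0<\sigma_2<\dots<\sigma_n<T<t$. A set of data with positive Lebesgue measure has positive probability under every model with a strictly positive intensity.

Fix a baseline $d>0$, an order $m\geq1$ and a penalty parameter $\lambda>0$. For $g\in W^{m,2}=W^{m,2}[0,T]$ and $s\in(0,T]$ let
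$$X_sg=\sum_{j:\sigma_j<s}g(s-\sigma_j),\qquad h(s)=d+X_sg.$$
Up to a constant, the penalized negative log-likelihood for the intensity $h_+$ is
$$\Lambda(g)=\int_0^T h(s)_+\,\dd s-\sum_{i=2}^n\log h(\sigma_i)+\lambda\int_0^T (D^mg)^2\,\dd x,$$
with $\Lambda(g)=\infty$ if some $h(\sigma_i)\leq0$. The parameter set of the linear model is $\Theta=\{g\mid h\geq0\text{ on }(0,T]\}$.

\begin{dfn}
A constrained estimator is a minimizer of $\Lambda$ over $\Theta$. A rectified estimator is a minimizer of $\Lambda$ over $W^{m,2}$. A knot of $g$ is a point of $(0,T)$ with no neighborhood on which $g$ is a polynomial, and $g$ is a spline if it has finitely many knots.
\end{dfn}

The constrained estimator is the one considered in Section 4 of \cite{Hansen}. There $g$ is defined on $[0,t]$, but its values beyond $T$ enter only the penalty, so a minimizer is continued by a polynomial. Our notion of a spline restricts neither the degree nor the positions of the knots.

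Since $h$ jumps at the events, we regard it as a continuous function on the disjoint union $S$ of the intervals $[\sigma_1,\sigma_2],\dots,[\sigma_n,T]$. Their left end points are denoted $\sigma_j+$.

\section{Results}

We start with the optimality condition that replaces the finite dimensional representation. The proofs are collected in Section \ref{sec:proofs}.

\begin{prop}\label{prop:kkt}
A constrained estimator exists, and it is unique if $m=1$. A function $g\in\Theta$ with $\Lambda(g)<\infty$ is a constrained estimator if and only if there is a finite measure $\mu\geq0$ on $S$, concentrated on $\{h=0\}$, such that with $e_i=1/h(\sigma_i)$
\begin{equation}\label{eq:kkt}
2\lambda\int_0^T D^mg\,D^m\psi\,\dd x=\sum_{i=2}^ne_iX_{\sigma_i}\psi+\int_S X_s\psi\,\mu(\dd s)-\int_0^TX_s\psi\,\dd s
\end{equation}
for all $\psi\in W^{m,2}$.
\end{prop}

If $\mu=0$ we recover the spline of \cite{Hansen}, with knots among the points $\sigma_i-\sigma_j$ and $T-\sigma_j$. In general the question is how complicated $\mu$ can be.

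\subsection{The linear Hawkes process}

\begin{thm}\label{thm:class}
If $n=1$ or $(m,n)=(1,2)$, the constrained estimator is a spline for all data and all $\lambda$. For every other pair $(m,n)$ and every sufficiently small $\lambda$ there is a set of data of positive measure for which no constrained estimator is a spline.
\end{thm}

The negative part follows from two more precise theorems.

\begin{thm}\label{thm:dense}
Let $m=1$, $n\geq3$ and $50\lambda\leq n\min(t,1/d)^3$. For a set of data of positive measure there is an open interval in which every point is a knot of the constrained estimator.
\end{thm}

The condition holds for all large $n$. Hence for $m=1$ this event has positive probability whatever the values of $t$, $d$ and $\lambda$. In the proof $g''$ is bounded on the interval and jumps on a dense subset of it.

\begin{thm}\label{thm:higher}
For $m\geq2$ there is a constant $C_m$ such that if $n\geq2$ and $C_m\lambda(n+dt)\leq t^{2m+1}$, then every constrained estimator has infinitely many knots for all data in a non-empty open set.
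\end{thm}

In particular, two events suffice for the cubic smoothing spline penalty.

\subsection{The rectified Hawkes process}

\begin{thm}\label{thm:relu}
Every rectified estimator is a spline of degree at most $2m$ with at most $(4m+3)n^4$ knots. Apart from finitely many points, $P=\{h>0\}$ is a union of at most $(2m+1)n^3$ intervals, and
\begin{equation}\label{eq:relu}
2\lambda\int_0^T D^mg\,D^m\psi\,\dd x=\sum_{i=2}^ne_iX_{\sigma_i}\psi-\int_PX_s\psi\,\dd s
\end{equation}
for all $\psi\in W^{m,2}$. If $n>m$, a rectified estimator exists for almost all data.
\end{thm}

Thus the representation in \cite{Hansen} is exact for the rectified model once its time integral is restricted to $P$.

\section{Examples}

We work out two cases with $m=1$. First take $n=2$, $\sigma_2=4$, $T=6$, $d=1/4$ and $\lambda=3$. The constrained estimator is
$$g(x)=\begin{cases}-\frac14+\frac1{12}(x-2)_+^2,&0\leq x\leq4,\\[2pt] \frac1{12}(5-x)_+^2,&4\leq x\leq6.\end{cases}$$
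Indeed, $h\geq0$ vanishes on $(0,2]\cup[5,6]$ and $e_2=3$. Equation (\ref{eq:kkt}) holds when $\mu$ has density $2$ on $(0,1)$ and density $1$ on $(1,2)\cup(5,6)$. The functions in the span from \cite{Hansen} have knots only at $2$ and $4$, whereas $g$ also has one at $5$. Here one extra knot is enough.

Next take three events $0<a<b$, where $b$ is small and $a/b<1/100$ is irrational. The construction in the proof of Theorem \ref{thm:dense}, with $\epsilon=0$, gives a value of $T$ for which $\mu$ has a density $\rho(\cdot-p)$ on an interval $[p,p+b]$. This interval ends at distance $y=4b/31+O(a)$ from $T$. With addition modulo $b$, the equation $h''=0$ on the interval reads
$$3\rho(x)+\rho(x+a)+\rho(x-a)=f(x)\qquad\text{a.e.},$$
where $f$ equals $9$, $8$ and $7$ on $(0,y)$, $(y,y+a)$ and $(y+a,b)$, respectively. The bounded solution is
\begin{equation}\label{eq:golden}
\rho(x)=\frac1{\sqrt5}\sum_{i\in\mathbb Z}(-\omega)^{|i|}f(x+ia),\qquad\omega=\frac{3-\sqrt5}2.
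\end{equation}
The rotation spreads each jump of $f$ along a dense orbit. For instance, the jump at $0$ contributes a jump of size $2(-\omega)^{|i|}/\sqrt5$ at $ia$ modulo $b$.

\section{Discussion}

The two models differ by a sign condition. In the rectified model the multiplier is at most Lebesgue measure. Then $D^{2m}h$ has one sign between finitely many points, which limits the number of zeros of $h$. In the linear model the multiplier has no such bound, and a singularity at one time is passed on to other times through the interdistances of the events.

The data used in Theorems \ref{thm:dense} and \ref{thm:higher} are special. We do not estimate their probability, and we do not know how likely a spline is for a long stationary record. For $m\geq2$ we prove that there can be infinitely many knots, and leave open whether there can be uncountably many. Our results concern exact representations and do not rule out good approximations; the series (\ref{eq:golden}) converges geometrically. Nor do they cover the stronger constraint $g\geq0$, which does not couple different lags.

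\section{Proofs}\label{sec:proofs}

\begin{proof} (Proposition \ref{prop:kkt}).
If $n=1$ the only minimizer is $g=-d$. In general, finitely many uses of the recursion $g(s)=h(s)-d-\sum_{0<\sigma_j<s}g(s-\sigma_j)$ give $\|g\|_1\leq C\|h-d\|_1$. On $\Theta$ the Sobolev norm of $g$ is therefore at most $C(1+\int h+\|D^mg\|_2)$. The logarithmic terms grow at most logarithmically in this norm, so $\Lambda$ is coercive on $\Theta$. It is also convex and lower semicontinuous, and a minimizer exists. By strict convexity two minimizers have the same $D^mg$ and the same $g(\sigma_2)$, which gives uniqueness for $m=1$.

The constraint $h\geq0$ in $C(S)$ holds strictly at $g=0$. Necessity of (\ref{eq:kkt}) is thus the Lagrange multiplier theorem for convex problems with a strictly feasible point, \cite[Section 8.3]{Luenberger}. Sufficiency follows from convexity.
\end{proof}

We will use (\ref{eq:kkt}) in differential form. Extend $g$ to $\mathbb R$ with $D^mg=0$ outside $[0,T]$, and put $\cD=2\lambda(-1)^mD^{2m}$. Let $\nu$ be $\mu$ minus Lebesgue measure on $[0,T]$, viewed as a signed measure on $\mathbb R$. We identify a measure with its density when it has one. Then (\ref{eq:kkt}) says that $\cD g$ is a measure on $[0,T]$ with mass $\sum_j\mu\{\sigma_j+\}$ at $0$, and that
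\begin{equation}\label{eq:D}
\cD g=\sum_{l=1}^n\nu(\cdot+\sigma_l)+\sum_{j<i}e_i\delta_{\sigma_i-\sigma_j}\qquad\text{on }(0,\infty).
\end{equation}
In particular, $g\in C^{2m-2}(\mathbb R)$ and
\begin{equation}\label{eq:bc}
D^jg(0)=D^jg(T)=0\qquad\text{for }m\leq j\leq2m-2.
\end{equation}
Taking $\psi=g$ in (\ref{eq:kkt}) gives
\begin{equation}\label{eq:energy}
\int_0^Th\,\dd s+2\lambda\|D^mg\|_2^2+d\mu(S)+d\sum_{i=2}^ne_i=n-1+dT.
\end{equation}

\begin{proof} (Theorem \ref{thm:class}).
Given Theorems \ref{thm:dense} and \ref{thm:higher}, only $(m,n)=(1,2)$ remains. Put $a=\sigma_2$ and $F=a\mathbb Z\cup(T+a\mathbb Z)$. On $(0,T)\setminus F$ equation (\ref{eq:D}) gives
$$-2\lambda h''=\begin{cases}\nu+\nu(\cdot+a)&\text{on }(0,a),\\ \nu(\cdot-a)+2\nu+\nu(\cdot+a)&\text{on }(a,T).\end{cases}$$
Hence $\mu\leq4-2\lambda h''$. If $s\notin F$ and $h(s)=0$, then for small $r$
$$\int(r-|x-s|)_+\,\mu(\dd x)\leq4r^2-2\lambda\big(h(s+r)+h(s-r)\big)\leq4r^2.$$
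As $\mu$ is concentrated on the zeros of $h$, it has a bounded density off $F$. So $h'$ is locally Lipschitz off $F$, and $h''=0$ a.e.\ on $\{h=0\}$.

For almost every $x\in(0,a)$ put $w_i=(-1)^i\nu(x+ia)$ for $i\geq0$, and $w_{-1}=w_0$. Then $w_i=0$ if $x+ia>T$, and otherwise
$$-2\lambda h''(x+ia)=(-1)^i(2w_i-w_{i-1}-w_{i+1}).$$
If $h(x+ia)>0$ then $w_i=-(-1)^i$, and if $h(x+ia)=0$ then $2w_i=w_{i-1}+w_{i+1}$. By the discrete maximum principle $|w_i|\leq1$ for all $i$, and $w$ is determined by the set of indices of each kind. The bound shows that $h''\geq0$ also where $h>0$. Thus $h$ is convex between consecutive points of $F$, and its zero set is a finite union of intervals and points. It follows that $\nu$ is a step function off $F$, and $g$ is a spline by (\ref{eq:D}).
\end{proof}

For Theorem \ref{thm:dense} we first construct the multiplier and then data that produce it. Let $k=3$ if $n=3$ and $k=n-1$ if $n\geq4$. Write $a=\sigma_2$, $b=\sigma_3$ and $c=b-a$, and assume that
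\begin{equation}\label{eq:shape}
a/b<1/100\text{ is irrational},\qquad\sigma_{j+1}>4\sigma_j\quad\text{for }3\leq j<k.
\end{equation}
Let $0\leq\epsilon<a$, $L=b+\epsilon$ and $K=[0,L]$. Functions on $K$ are extended by zero. Two points of $K$ are \emph{neighbors} if their distance is $a$, $b$ or $c$, and $E\rho(x)$ denotes the sum of $\rho$ over the neighbors of $x$. All other interdistances among the first $k$ events exceed $L$. Therefore
$$A\rho(s):=\sum_{j,l\leq k}\rho(s-\sigma_j+\sigma_l)\quad\text{equals}\quad(k+E)\rho(s)\quad\text{for }s\in K.$$

Distinct points of $K$ are neighbors exactly when their classes modulo $b$ are equal or differ by $\pm a$. The classes with two points are $\{x,x+b\}$ for $x\in[0,\epsilon]$. For such $x$ we call $\{x,x+b,x+a,x+c\}$ a \emph{block}. The blocks are disjoint, their points have three neighbors, and all other points have two. Every point is within two steps of a point with two neighbors. So $\|E\|\leq3$ and $\|E^3\|\leq26$ in the uniform norm, and
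\begin{equation}\label{eq:neumann}
(k+E)^{-1}=\sum_{i\geq0}(-E)^i/k^{i+1}
\end{equation}
converges in that norm, uniformly in $\epsilon$.

Let $y=\infty$ if $n\geq4$ and let $2a\leq y<\infty$ if $n=3$. For $s\leq L+y$ put
$$f(s)=\#\{(j,l)\mid j,l\leq k,\ s-\sigma_j+\sigma_l\leq L+y\}.$$
Thus $f=k^2$ if $n\geq4$, while $f(s)=6+\#\{\xi\in\{a,b,c\}\mid s+\xi\leq L+y\}$ if $n=3$. Define $\rho=(k+E)^{-1}f$ on $K$. The terms in (\ref{eq:neumann}) applied to $f$ are step functions that depend continuously on $(\epsilon,y)$ in $L_1$. Hence $\rho$ has one-sided limits everywhere and depends continuously on $(\epsilon,y)$ in $L_1$.

\begin{lem}\label{lem:pos}
We have $1/12\leq\rho\leq k$ on $K$. Moreover, if $0\leq r\leq3$ on $K$ then $|(3+E)^{-1}r|\leq3$.
\end{lem}

\begin{proof}
The map $\varphi\mapsto(k^2-E\varphi)/k$ preserves the inequalities $0\leq\varphi\leq k$. Iterating from $0$ shows that $k-3\leq(k+E)^{-1}k^2\leq k$. This settles $k\geq4$.

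Let $k=3$ and consider any equation $(3+E)\varphi=r$. For a block put
\begin{align*}
U&=\varphi(x)+\varphi(x+b),& w&=\varphi(x+2a)+\varphi(x+c-a),\\
R&=r(x)+r(x+b),& R'&=r(x+a)+r(x+c).
\end{align*}
With $V=\varphi(x+a)+\varphi(x+c)$ the four equations of the block give $4U+2V=R$ and $2U+3V=R'-w$. Hence
\begin{equation}\label{eq:block}
8U=3R-2R'+2w,\qquad 2\big(\varphi(x)-\varphi(x+b)\big)=r(x)-r(x+b).
\end{equation}
At $x+a$ and at $x+c$ the value of $3\varphi$ is $r-U$ minus one of the two terms of $w$.

Take first $r=9+\zeta(f-9)$ with $\zeta\in[0,1]$. This function is non-increasing, has values in $[7,9]$ on $K$ and equals $9$ on $[0,\epsilon+a]$. So $16\leq R\leq R'\leq18$. Suppose that $\varphi\geq0$. Then $\varphi\leq3$, and $\varphi\geq1/3$ outside the blocks. By (\ref{eq:block}) we have $3/2\leq U\leq15/4$, so $\varphi\geq1/4$ at $x$ and $x+b$. At the other two points $3\varphi\geq7-15/4-3=1/4$. Thus $\varphi\geq0$ implies $\varphi\geq1/12$. Since $\inf\varphi$ is continuous in $\zeta$ and non-negative at $\zeta=0$, the first claim follows.

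Now let $0\leq r\leq3$ and $M=\sup|\varphi|$. Outside the blocks $|\varphi|\leq1+2M/3$. In a block $-12-4M\leq8U\leq18+4M$. This gives $|\varphi|\leq15/8+M/4$ at $x$ and $x+b$, and $|\varphi|\leq3/2+M/2$ at the other two points. So $M$ is at most one of these three bounds, and $M\leq3$.
\end{proof}

\begin{lem}\label{lem:jumps}
If $\epsilon\notin\Gamma:=a\mathbb Z+b\mathbb Z$, the jumps of $\rho$ are dense in $(\epsilon,b)$.
\end{lem}

\begin{proof}
Write $\Delta\rho(x)=\rho(x+)-\rho(x-)$. One-sided limits in the equation for $\rho$ give $(k+E)\Delta\rho=\Delta f$ on $(0,L)$. The jumps of $f$ lie in a single coset of $\Gamma$, and $0$ and $L$ lie in different cosets. We can thus choose $x_0\in\{0,L\}$ such that $(k+E)\Delta\rho=0$ at all points of $K\cap(x_0+\Gamma)$ other than $x_0$. By Lemma \ref{lem:pos}, $\Delta\rho(x_0)\neq0$.

For $i\in\mathbb Z$ let $q_i$ be the sum of $\Delta\rho$ over the one or two points of $K$ congruent to $x_0+ia$ modulo $b$. These classes are distinct. Averaging the equation over a class gives
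$$q_{i-1}+k_iq_i+q_{i+1}=0\qquad(i\neq0),$$
where $k_i$ is $k$ or $(k+1)/2$, so that $k_i\geq2$. The equation at the second point of the class of $x_0$ gives
$$q_{-1}+kq_0+q_1=(k-1)\Delta\rho(x_0)\neq0.$$
The sequence $|q_i|$ is bounded, and it is convex on $i\geq0$ and on $i\leq0$. It is therefore non-increasing as $i$ moves away from $0$. If one $q_i$ vanished, so would the next one outwards, and the recursion would give $q_0=0$. Then $q_{\pm1}=0$, contradicting the last display. So $\rho$ jumps in every class $x_0+ia$. These classes are dense, and each point of $(\epsilon,b)$ is alone in its class.
\end{proof}

Define $G\in C^1(\mathbb R)$ and $H$ by
$$2\lambda G''(x)=\sum_{l\leq k}\big(1(x+\sigma_l\leq L+y)-\rho(x+\sigma_l)\big),\qquad H(s)=d+\sum_{j\leq k}G(s-\sigma_j).$$
Then $2\lambda H''=f-A\rho$ for $s\leq L+y$, and this vanishes on $K$. We fix the two constants of integration so that $H=0$ on $K$.

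\begin{lem}\label{lem:H}
We have $H(s)\geq0$ for $s\leq L+y$. If $n=3$ there is a continuous function $y=y(\epsilon)\in(2a,b)$ for which $G'(L+y)=0$.
\end{lem}

\begin{proof}
For the first claim it suffices to show that $A\rho\leq f$ off $K$, since $H$ is then convex. The interdistances fall into the groups $\{a,b,c\}$ and $\{\sigma_i-\sigma_j\mid j<i\}$ for $4\leq i\leq k$. By (\ref{eq:shape}) different groups are more than $L$ apart. For $s\notin K$ the sum $A\rho(s)$ thus has at most $k$ non-zero terms, and $A\rho(s)\leq k^2$. This settles $n\geq4$.

Let $n=3$. If $s<0$ and $i\leq3$ terms are non-zero, then $A\rho(s)\leq3i\leq6+i\leq f(s)$. If $s>L+a$ at most two terms are non-zero, and $A\rho(s)\leq6\leq f(s)$. If $L<s\leq L+a$ then $f(s)\geq7$ because $y\geq2a$. With $x=s-b$ the equation for $\rho$ at $x$ gives
$$A\rho(s)=\rho(x)+\rho(x+a)+\rho(x+c)\leq\min\{9-2\rho(x),\,6+\rho(x)\}\leq7.$$

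For the second claim let $r(x)=\#\{\xi\in\{a,b,c\}\mid x+\xi>L\}$. Integrating $G''$ from $L-\sigma_j$ to $L+y$ and summing over $j$ gives $0=2\lambda H'(L)=6\lambda G'(L+y)+\Phi$, where
$$\Phi(\epsilon,y)=\int_Kr\rho\,\dd x-2b-6y-\sum_{\xi\in\{a,b,c\}}(y-\xi)_+.$$
As $E$ is symmetric, $\int_K r\rho=\int_K f\,(3+E)^{-1}r$. The map $y\mapsto f$ is $2$-Lipschitz into $L_1(K)$, so by Lemma \ref{lem:pos} this integral is $6$-Lipschitz in $y$. The remaining terms have slope at most $-7$. Hence $\Phi$ is strictly decreasing in $y$.

Integrating the equation for $\rho$ gives $6\int\rho\geq\int_K f\geq7b$. Since $r\geq2$ on $(2a,L]$ and $\rho\leq3$, we get $\int r\rho\geq7b/3-12a$. So $\Phi(\epsilon,2a)\geq b/3-25a>0$. On the other hand $\int r\rho\leq3\int_K r=6b$, so $\Phi(\epsilon,b)<0$. As $\Phi$ is continuous, its unique zero $y(\epsilon)$ is continuous.
\end{proof}

\begin{proof} (Theorem \ref{thm:dense}).
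Fix the ratios $\sigma_j/\sigma_k$, $j\leq k$, subject to (\ref{eq:shape}), and let $\sigma:=\sigma_k$ be small. The unknowns are $p>4\sigma$, the numbers $e_i$ and, if $n\geq4$, a number $z>4\sigma$. For $n\geq4$ we fix $\eta\in(0,\sigma)$, put $T=p+z$ and $\sigma_n=T-\eta$, and define
\begin{align*}
2\lambda g(x)={}&2\lambda G(x-p)+\tfrac12(\eta-x)_+^2-\sum_{j<i\leq k}e_i(\sigma_i-\sigma_j-x)_+\\
&-\sum_{j\leq k}\Big(\tfrac12(x+\sigma_j-T)_+^2+e_n(x+\sigma_j-\sigma_n)_+\Big).
\end{align*}
For $n=3$ we take $y=y(\epsilon)$, $T=p+L+y$ and $\eta=0$, and omit the second line. In both cases (\ref{eq:D}) holds on $(0,T)$ with $\mu=\rho(\cdot-p)\geq0$, and $h=0$ on $p+K$. By Proposition \ref{prop:kkt}, $g$ is the constrained estimator provided that $h\geq0$ and
\begin{equation}\label{eq:system}
g'(0)=0,\qquad g'(T)=0,\qquad e_ih(\sigma_i)=1\quad(2\leq i\leq n).
\end{equation}
For $n=3$ the second equation holds by Lemma \ref{lem:H}, and we drop it.

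The function $G''$ is bounded independently of $\sigma$, and $H(0)=H'(0)=0$. On $x\leq-2\sigma$ the function $G$ therefore equals $-d/k+kx^2/(4\lambda)$ plus an affine function with coefficients $O(\sigma)$. If $n\geq4$ the same holds on $x\geq2\sigma$. So (\ref{eq:system}) is a polynomial system of degree at most three in the unknowns, with coefficients continuous in $\epsilon$. As $\sigma\to0$ they converge, uniformly in $\epsilon$ and $\eta$. With $\gamma(p)=kp^2/(4\lambda)-d/k$ the limit system is
$$kp=\sum_{i=2}^k(i-1)e_i,\qquad e_i\big(d+(i-1)\gamma(p)\big)=1\quad(2\leq i\leq k),$$
together with $e_n=z$ and $e_nk^2z^2=4\lambda$ if $n\geq4$.

Here $e_2,\dots,e_k$ are positive decreasing functions of $p\geq0$. After they are eliminated, the first equation has a unique positive root $p_0$, which is simple. The last two equations have the simple root $z_0=(4\lambda/k^2)^{1/3}$. So the Jacobian is invertible. For small $\sigma$ the implicit function theorem gives a solution of (\ref{eq:system}) that is continuous in $\epsilon$ and converges uniformly to the limit solution as $\sigma\to0$. From $(i-1)e_i\leq4\lambda/(kp_0^2)$ we get $p_0^3\leq4\lambda/k$. Since $k\geq3n/4$, the assumption on $\lambda$ gives $p_0+z_0<t$, and so $T<t$ for small $\sigma$.

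We check that $h\geq0$. On $[2\sigma,T-2\sigma]$, and up to $T$ if $n=3$, we have $h=H(\cdot-p)\geq0$. On $(0,2\sigma]$ the values of $h$ are close to $d+j\gamma(p_0)$ with $1\leq j\leq k$. These numbers are positive because $\gamma(p_0)>-d/k$. For $n\geq4$ the values on $[T-2\sigma,T]$ are close to $1/z_0$ or $1/z_0+\gamma(p_0)$. These are positive because $4\lambda d^3\leq k^5$, that is, $1/z_0\geq d/k$. Thus $g$ is the constrained estimator.

On the non-empty interval $p+(L-a,b)$ the function $2\lambda g''$ is a step function minus $\rho(\cdot-p)$. If $\epsilon\notin\Gamma$, Lemma \ref{lem:jumps} shows that all points of this interval are knots.

It remains to measure the set of data obtained. Keep $\sigma$ and $\eta$ fixed. Then $T$ determines the data and hence $g$. By (\ref{eq:D}) it determines $\sum_{l\leq k}\rho(\cdot+\sigma_l-p)$, whose support has diameter $L+\sigma$. The continuous map $\epsilon\mapsto T$ is thus injective. So the conclusion holds for all $T$ in an interval, with countably many exceptions.

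The set of data for which the conclusion holds is Borel. Indeed, $\Theta$ is convex and contains $0$ in its interior, so the minimum of $\Lambda$ is the infimum over the feasible members of a fixed countable dense subset of $W^{1,2}[0,t]$. The estimator thus has a Borel graph and is a Borel function of the data, and being a polynomial on a given rational interval is a Borel property. The ratios allowed by (\ref{eq:shape}) have positive measure, and for each of them all small $\sigma$ and all $\eta\in(0,\sigma)$ are allowed. Fubini's theorem completes the proof.
\end{proof}

We turn to $m\geq2$. Put $\ell=t/4$ and consider data near the point where $a=\sigma_2=2\ell$ and $\sigma_3=\dots=\sigma_n=T=3\ell$. Let $\eta=T-\sigma_3$, with $\eta=0$ if $n=2$, and let
$$I=(\eta,T-a-\eta),\qquad J=(T-a,a).$$
For a constrained estimator $g$ put $u=d+g$ and $v=g(\cdot+a)$. Then $h=u$ on $(0,a]$. For $x\in I$ the intensities at $x$ and $x+a$ are $h_1=u$ and $h_2=u+v$. With $\mu_1=\mu$ and $\mu_2=\mu(\cdot+a)$, equation (\ref{eq:D}) becomes
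\begin{equation}\label{eq:two}
\cD h_1=\mu_1+\mu_2-2,\quad\cD h_2=\mu_1+2\mu_2-3\quad\text{on }I,\qquad\cD u=\mu-1\quad\text{on }J.
\end{equation}
The next lemma is an energy argument for compact support, of the kind used by Bernis, \cite{Bernis}.

\begin{lem}\label{lem:core}
If $C_m$ is large enough and the data are close enough to the point above, then $u=v=0$ on $[\ell/3,2\ell/3]$ and $u=0$ on $[4\ell/3,5\ell/3]$.
\end{lem}

\begin{proof}
Let $Y=(u,v)$, and define the energy of a subset of $I$ as the integral of $h_1+h_2+\lambda|D^mY|^2$ over it. Let $0\leq\chi\leq1$ be smooth and equal to $1$ outside $I$. Replacing $Y$ by $\chi Y$ on $I$ preserves feasibility and changes $\Lambda$ only through this energy. Note that $|Y|\leq2(h_1+h_2)$.

Suppose that the interval $I_r\subseteq I$ of radius $r$ about the midpoint of $I$ has energy at most $\mathcal E$. Put $w=(\lambda\mathcal E)^{1/(2m+1)}$ and let $R$ be an integer with $Rw<r$. One of the $R$ shells $I_{r-iw}\setminus I_{r-(i+1)w}$, $0\leq i<R$, has energy at most $\mathcal E/R$. Let $\chi$ pass from $1$ to $0$ across this shell, with $|D^j\chi|\leq Cw^{-j}$. On an interval of length $w$ we have
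$$\|D^jY\|_2^2\leq C\big(w^{2m-2j}\|D^mY\|_2^2+w^{-2j-1}\|Y\|_1^2\big),\qquad0\leq j\leq m.$$
So $\chi Y$ has energy at most $C(\mathcal E/R+\lambda w^{-2m-1}\mathcal E^2/R^2)\leq2C\mathcal E/R$ on the shell, and none inside it. Here $C$ depends only on $m$. Fix $R\geq4C$. Minimality of $g$ shows that $I_{r-Rw}$ has energy at most $\mathcal E/2$.

By (\ref{eq:energy}) we can start with $\mathcal E=n+dt$ and iterate. The total loss of radius is at most a constant times $(\lambda(n+dt))^{1/(2m+1)}$, which is below $\ell/4$ for large $C_m$. What remains of $I$ has zero energy. The same argument applies to $u$ on $J$.
\end{proof}

\begin{lem}\label{lem:rigid}
Suppose, in addition, that $g$ is a spline. If $m$ is odd, then $D^{2m}h_i\geq0$ on $I$ and $D^{2m}u\geq0$ on $J$.

If $m$ is even, extend the intervals in Lemma \ref{lem:core} to maximal intervals in $I$ and $J$ on which $(u,v)$ and $u$, respectively, vanish. On each component of the rest of $I$ and $J$ we have
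\begin{equation}\label{eq:form}
\begin{aligned}
u&=\kappa z^{2m-1}(\alpha-2z),\quad v=\kappa z^{2m-1}(\beta-z)&&\text{in }I,\\
u&=\kappa z^{2m-1}(\gamma-z)&&\text{in }J.
\end{aligned}
\end{equation}
Here $z$ is the distance to the zero interval, $\kappa=1/(2\lambda(2m)!)$, and the constants $\alpha,\beta,\gamma\in[0,2m\mu(S)]$ depend on the component.
\end{lem}

\begin{proof}
We treat $I$; the argument for $J$ is the same with one function. Apart from finitely many points, $I$ is a finite union of open intervals on which each $h_i$ is a polynomial that is either positive or identically zero. On such an interval
\begin{equation}\label{eq:sign}
h_i>0\quad\Longrightarrow\quad\cD h_i<0.
\end{equation}
This is immediate from (\ref{eq:two}) if both functions are positive. If only $h_1$ is, then $\mu_1=0$, $\mu_2=3/2$ and $\cD h_1=-1/2$. If only $h_2$ is, then $\mu_2=0$, $\mu_1=2$ and $\cD h_2=-1$.

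Let $m$ be odd. Move outwards from a point of the common zero interval, and suppose that we meet a first atom of $\mu_1+\mu_2$, say an atom of $\mu_i$ at $x_1$. Up to that point $D^{2m}h_i\geq0$ by (\ref{eq:sign}), so $h_i$ is non-decreasing outwards. Since $h_i(x_1)=0$, it vanishes all the way to $x_1$. By (\ref{eq:two}) its leading term beyond $x_1$ is a negative multiple of $|x-x_1|^{2m-1}$, which is impossible. So there are no atoms, and the claim follows from (\ref{eq:sign}).

Let $m$ be even and let $x_0\in I$ be an end point of the zero interval. Some $h_i$ is positive just beyond $x_0$. Without an atom at $x_0$ its derivatives of order below $2m$ would vanish there, and (\ref{eq:sign}) would make it negative. So there is an atom, and by (\ref{eq:two}) both $h_1$ and $h_2$ are positive just beyond $x_0$. Then $\mu_1=\mu_2=0$ up to the next zero of $h_1$ or $h_2$. This gives (\ref{eq:form}) with $\alpha=2m(\mu_1+\mu_2)\{x_0\}$ and $\beta=2m\mu_2\{x_0\}$. A next zero in $I$ would be simple by (\ref{eq:form}), which is impossible for a non-negative $C^1$ function.
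\end{proof}

\begin{proof} (Theorem \ref{thm:higher}).
Suppose that a sequence of data converges to the point above and that each member has a constrained estimator that is a spline. By (\ref{eq:energy}) the masses $\mu(S)$ and the $e_i$ are bounded, and hence so is the total variation of $\cD g$. The estimators equal $-d$ on a fixed interval, so a subsequence converges locally uniformly with $2m-2$ derivatives. We keep the notation for the limit, where $I=(0,\ell)$ and $J=(\ell,2\ell)$. Equation (\ref{eq:bc}) and the conclusions of the two lemmas carry over, except that a component in (\ref{eq:form}) may shrink to nothing. The bound on the $e_i$ gives
$$u(a)>0,\qquad\text{and}\qquad u(\ell)+v(\ell)>0\quad\text{if }n\geq3.$$
We derive a contradiction in each of three cases.

\emph{The order $m$ is odd.} The function $D^{2m-2}u$ is convex on $[0,\ell]$. It vanishes near $\ell/2$ and, by (\ref{eq:bc}), at $0$. So $u=0$ on $[0,\ell/2]$. There $v=h_2$, which is convex and vanishes near $\ell/2$, so $g'(a)=v'(0)\leq0$. But $u$ is convex on $J$, vanishes near $3\ell/2$ and is positive at $a$. Hence $g'(a)>0$.

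\emph{The order $m$ is even, and $m\geq4$ or $n=2$.} For $0\leq j<2m$ and $c'>0$, the only possible positive root of $D^j[z^{2m-1}(\alpha-c'z)]$ is $\alpha(2m-j)/(2mc')$. So no two of these derivatives vanish at the same $z>0$.

We claim that the zero interval in $I$ reaches $0$. For $m\geq4$ this follows from $D^mu(0)=D^{m+1}u(0)=0$. For $m=n=2$ we argue before taking the limit. If the interval began at $x_0>0$, then $u''(0)=0$ would give $\alpha=4x_0$. Thus $h_1(0+)=2\kappa x_0^4$ and $h_2(0+)\geq\kappa x_0^4$, so $\mu$ would have no mass at $0+$ or $a+$. Then also $u'''(0+)=0$, which is impossible.

It follows that $v=0$ on $[0,\ell/2]$, so $u'(a)=u''(a)=0$. Since $u(a)>0$, this contradicts (\ref{eq:form}) on $J$.

\emph{The order is $m=2$, and $n\geq3$.} Since $u(\ell)+v(\ell)>0$, the zero interval in $I$ ends at some $x_0<\ell$. A zero of $u$ at $\ell$ would be simple by (\ref{eq:form}), whereas $u$ is $C^1$ and non-negative on $(0,a)$. So $u(\ell)>0$, and the zero interval in $J$ begins at some $x_1>\ell$.

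Along the sequence, (\ref{eq:D}) gives $\cD(u-v)=\mu-1$ on $(\eta,a)$, because the terms $\nu(\cdot+a)$ and $e_i\delta_{\sigma_i-a}$ cancel. Moreover, $\mu$ eventually vanishes on a fixed neighborhood of $\ell$. Together with (\ref{eq:form}) this shows that $\cD(u-v)=-1$ on all of $(x_0,x_1)$ in the limit. Thus $(u-v)''$ is strictly concave there. It vanishes at $x_0$ and $x_1$, so it is positive in between. Likewise $v''$ is concave on $[x_0,\ell]$ and vanishes at $x_0$ and on $[\ell,\infty)$, so $v''\geq0$ on $[x_0,x_1]$. Hence $u''>0$ on $(x_0,x_1)$, which contradicts $u'(x_0)=u'(x_1)=0$.

So for all data in some neighborhood of the point, no constrained estimator is a spline.
\end{proof}

\begin{proof} (Theorem \ref{thm:relu}).
The subgradients of $h\mapsto\int h_+$ on $L_2$ are the functions $\theta$ with $1(h>0)\leq\theta\leq1(h\geq0)$. A rectified estimator therefore satisfies (\ref{eq:kkt}) and (\ref{eq:D}) with $\nu=-\theta$ for some such $\theta$, extended by zero.

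The points $\sigma_i-\sigma_j+\sigma_l$ divide $(0,T)$ into at most $n^3$ open intervals. On each of them
\begin{equation}\label{eq:onesign}
\cD h(s)=-\sum_{j:\sigma_j<s}\ \sum_{l=1}^n\theta(s-\sigma_j+\sigma_l)\leq-\theta(s)\leq0\qquad\text{a.e.}
\end{equation}
So $D^{2m-1}h$ is continuous and monotone on the interval, and its zero set has at most one component. By Rolle's theorem the zero set of a $C^1$ function has at most one more component than that of its derivative. Hence $\{h=0\}$ has at most $2m$ components in the interval, and $\{h>0\}$ has at most $2m+1$.

On a component of $\{h=0\}$ of positive length, (\ref{eq:onesign}) forces $\theta=0$ a.e. Thus $\theta=1_P$ a.e., which is (\ref{eq:relu}). By (\ref{eq:D}), $D^{2m}g$ is locally constant except at the points $\sigma_i-\sigma_j$ and the points $s-\sigma_l$, where $s$ is an end point of one of the intervals of $P$. There are at most $n^2+2(2m+1)n^4$ such points.

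For existence it suffices to show that $\Lambda$ is coercive. Suppose that $\Lambda(g_r)$ is bounded above and $\|g_r\|\to\infty$. Then $\int h_++\lambda\|D^mg_r\|_2^2=O(\log\|g_r\|)$, so a subsequence of $g_r/\|g_r\|$ converges to a polynomial $Q\neq0$ of degree below $m$. It satisfies $X_sQ\leq0$ for all $s$ and $X_{\sigma_i}Q\geq0$. If $n>m$ it follows that $X_{\sigma_i}Q=0$ for $2\leq i\leq m+1$. The determinant of this linear system is a polynomial in the data. Its leading coefficient in $\sigma_{m+1}$ is $m$ times the corresponding determinant for $m-1$, so by induction it is not identically zero. Hence no such $Q$ exists for almost all data.
\end{proof}

\end{document}
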